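# Approximate Maximum Halfspace Discrepancy At and Below $1/\varepsilon^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ red and blue points in $\mathbb R^d$, the maximum discrepancy problem asks for a halfspace maximizing a Lipschitz function of the red fraction and the blue fraction that it contains. The best known algorithm with additive error $\varepsilon$, due to Matheny and Phillips, takes $O(m+\varepsilon^{-d}\log^{a}\frac1\varepsilon\log\log\frac1\varepsilon)$ time, with $a=4$ in the plane and $a=3$ otherwise. We remove all of these logarithmic factors and obtain $O(m+\varepsilon^{-d})$ expected time for every constant $d\ge2$. In the plane this has optimal dependence on $\varepsilon$ when the function is given as a black box.

For integer coordinates of $O(\log m)$ bits we go below $\varepsilon^{-d}$. For $d\ge3$ the time is $O(m+\varepsilon^{-d}/\log^c\frac1\varepsilon)$ for every $c<(d-1)/2$, and the exact problem takes $m^d(\log\log m)^{O(1)}/\log^{d-1}m$ time. Similar bounds hold in the plane for convex or concave functions. The main tool identifies the order type of nearly $\log m$ integer points in time nearly linear in their number.

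## 1 Introduction

Let $R$ and $B$ be nonempty sets of red and blue points in $\mathbb R^d$, where $d\ge2$ is a constant. Write $X=R\cup B$ and $m=|R|+|B|$. A closed halfspace $h$ contains the fractions $\mu_R(h)=|R\cap h|/|R|$ and $\mu_B(h)=|B\cap h|/|B|$ of the two sets, and its score is
$$\Phi(h)=\phi(\mu_R(h),\mu_B(h)).$$
The function $\phi:[0,1]^2\to\mathbb R$ has Lipschitz constant $O(1)$ and can be evaluated in $O(1)$ time. We study two problems, in the formulation of Matheny and Phillips [MP21].

- **Problem** Max-Halfspace: *Find a halfspace $h^*$ of maximum score.*
- **Problem** $\varepsilon$-Max-Halfspace: *Find a halfspace $\hat h$ with $\Phi(\hat h)\ge\Phi(h^*)-\varepsilon$.*

The convex function $|\mu_R-\mu_B|$ models linear classification, and the concave function $1-|\mu_R-\mu_B-f|$ asks for a prescribed imbalance $f$. Spatial scan statistics use Kulldorff's convex likelihood ratio, which is Lipschitz once it is restricted away from the boundary of the square.

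**Our Results.** The table gives expected running times at constant success probability. "Integer" means $O(\log m)$-bit coordinates on the word RAM, and $c$ is any constant below $(d-1)/2$.

| Problem | Input | Previous bound | This paper |
|---|---|---|---|
| approximate, $d=2$ | real | $m+\varepsilon^{-2}\log^4\frac1\varepsilon\log\log\frac1\varepsilon$ | $m+\varepsilon^{-2}$ (Theorem 6) |
| approximate, $d\ge3$ | real | $m+\varepsilon^{-d}\log^3\frac1\varepsilon\log\log\frac1\varepsilon$ | $m+\varepsilon^{-d}$ (Theorem 6) |
| approximate, $d\ge3$ | integer | as above | $m+\varepsilon^{-d}/\log^c\frac1\varepsilon$ (Theorem 13) |
| exact, $d\ge3$ | integer | $m^d$ | $m^d(\log\log m)^{O(1)}/\log^{d-1}m$ (Theorem 12) |

The last two rows extend to $d=2$ when $\phi$ is convex or concave, with a slightly larger first term in the approximate case. Some assumption on $\phi$ is needed there: a general Lipschitz function must be evaluated $\Omega(\varepsilon^{-2})$ times (Theorem 14). We never assume general position.

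Like [MP21], we subsample while descending a hierarchical cutting. We use samples of subquadratic size, which turns both the work and the error into geometric series over the levels. We also let each cell re-evaluate the candidates proposed by its children. Then only the samples along one path need to be accurate, and no union bound over cells is required. For integer inputs we stop at cells with about $\log m$ points and solve each of them without building its arrangement.

**Relation to Prior Work.** The exact $O(m^d)$ bound is classical [DE93, DEM96]. The previous approximate bounds in the table are from [MP21], which improved on roughly $m+\varepsilon^{-d-1/3}$ [MP18]. The planar lower bounds in [MP21] assume the 3SUM and APSP hypotheses, which have since been refuted [AV26].

Munteanu, Omlor and Phillips [MOP26] list the same upper bounds as the best known. They show that the exponent $d$ cannot be lowered under the affine degeneracy conjecture. They also show that algorithms restricted to sidedness queries need $\Omega(m^d)$ and $\Omega(\varepsilon^{-d})$ queries. Under that conjecture, then, only subpolynomial factors remain to be gained. Our integer algorithms work on the bits of the input, so the sidedness bounds do not apply to them.

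We build on several known ideas.

- Bounding a hierarchical cutting by counting vertices is due to Chazelle [Cha93]. Combining this count with subsampling is due to [MP21].
- Halving along a matching with few crossings goes back to Matoušek, Welzl and Wernisch [MWW93].
- Cardinal et al. [CCILO19] tabulate the order types at the bottom of a cutting in order to save space.
- Logarithmic speedups are known for 3SUM [BDP08] and for some geometric relatives [Chan20].
- Our evaluation of polynomials by tables modulo small primes follows Kedlaya and Umans [KU11].
- Our procedure for finding signs exploits the small number of possible answers, as Fredman [Fre76] did. Its nested samples are in the spirit of Clarkson [Cla95].

## 2 Background and Notation

**Models.** Section 3 uses the real RAM. Section 4 uses the word RAM with $\Theta(\log m)$-bit words and the usual arithmetic and bitwise operations. Both have access to random numbers. Logarithms are base 2, and $\varepsilon,\delta\le1/2$. All exponents we choose are rational constants, so comparisons with the resulting powers take constant time.

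**Duality.** For $q\in\mathbb R^{d+1}$ let $h_q=\{x:\langle q,(x,1)\rangle\ge0\}$. Positive scaling does not change $h_q$, so we search the $2^{d+1}$ open facets of $\{\|q\|_1=1\}$. Each facet is a $d$-simplex, in which we measure volume using the first $d$ coordinates. The *dual hyperplane* of $x$ is $\{q:\langle q,(x,1)\rangle=0\}$. We say that $x$ *crosses* an open simplex if its dual hyperplane meets that simplex.

Enlarging $h^*$ slightly moves its boundary off $X$ without changing its score. Hence some facet contains an open $d$-polytope $U^*$, a cell of the dual arrangement, such that $h_q$ is optimal for every $q\in U^*$.

**Sampling.** We use three standard facts.

1. In a range space of constant VC-dimension, $O(\rho\log\rho)$ independent draws from a distribution hit every range of measure more than $1/\rho$, with probability at least $1/2$ [HW87].
2. For points $y_1,\dots,y_p\in\mathbb R^d$ and independent uniform signs $\chi_i$, we have $\mathsf E\max_h|\sum_{i:y_i\in h}\chi_i|=O(\sqrt p)$ [DL01, Chapter 3].
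3. Suppose a function of $p$ independent bits changes by at most 2 when one bit is flipped. Then it exceeds its mean by more than $\sqrt{2p\tau}$ with probability at most $e^{-\tau}$ (McDiarmid's inequality; [DL01, Chapter 2]).

**Simplicial Partitions.** We need Matoušek's partition theorem [Mat92] only for a constant parameter $r_0$. In linear time, it splits $n\ge2r_0$ points into at most $r_0$ classes of size at most $3n/r_0$, each contained in a relatively open simplex. Every hyperplane *cuts* (meets but does not contain) at most $C_0r_0^{1-1/d}$ of the simplices, where $C_0$ depends only on $d$.

The construction consists of $O(1)$ cuttings of constant size, each obtainable from a constant-size sample. On integer inputs it therefore uses only $O(\log m)$-bit numbers.

**Sign Patterns.** Any $s\ge2$ integer polynomials of constant degree in $k$ variables have $s^{O(k)}$ sign patterns on $\mathbb R^k$. These patterns can be listed in time $s^{O(k)}$ times a polynomial in the bit length of the coefficients [BPR06, Chapters 7 and 13].

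## 3 Thinned Cuttings and the Upper Bound

We first develop two operations. One reduces the number of points in a cell, and the other subdivides the cell.

**Thinning.** To *halve* a set $Y$, match all but at most one of its points in pairs. Keep one point from each pair using independent fair coins, and discard all other points.

**Lemma 1.** *Fix $0<\beta<1/d$. Given a set $Y$ of $n$ points and $1\le r\le n$, we can halve $Y$ in $O(n\log2r)$ expected time. For every $\tau\ge1$, with probability at least $1-e^{-\tau}$ the result $Y'$ satisfies*
$$\max_h\big|\,2|Y'\cap h|-|Y\cap h|\,\big|=O\Big(\sqrt{nr^{-\beta}(\tau+\log r)}\Big).$$

*Proof.* Choose a constant $r_0\ge6$ with $C_0r_0^{1-1/d}(3/r_0)^{1-\beta}\le1/2$. Apply the partition theorem recursively until classes have size at most $n_0=\max(n/r,2r_0)$. The resulting tree has depth $O(\log2r)$ and $(2r)^{O(1)}$ nodes, and it is built within the stated time. Match points within each leaf and pass any unmatched point to the parent. Continue in the same way up to the root.

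A halfspace $h$ *visits* the root. It also visits each child of a visited node whose simplex is cut by $\partial h$. If $h$ contains exactly one point of a pair, then it visits the node at which the pair was formed.

Let $n_v$ be the size of the class at $v$. By the choice of $r_0$, the sum of $n_v^{1-\beta}$ over visited nodes drops by a factor of at least 2 per level, so its total is at most $2n^{1-\beta}$. A leaf forms at most $n_0^\beta n_v^{1-\beta}$ pairs, and an internal node forms at most $r_0$. The visited nodes therefore form $O(nr^{-\beta})$ pairs.

Whether a fixed simplex is cut is a semialgebraic condition on $h$ of constant complexity. So only $(2r)^{O(1)}$ sets of visited nodes occur. Fix one, with pairs $(y_i,y_i')$ for $i\le p$, and let
$$Z=\max_h\Big|\sum_{i\le p}\chi_i\big(\mathbf 1[y_i\in h]-\mathbf 1[y'_i\in h]\big)\Big|,$$
where the $\chi_i$ are the coins. Every halfspace with this visited set has error at most $Z+1$. Fact 2 gives $\mathsf EZ=O(\sqrt p)$. Apply Fact 3 with $\tau+O(\log2r)$ in place of $\tau$, and take a union bound over the visited sets. ∎

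**Lemma 2.** *Fix $2d/(d+1)<\kappa<2$. Let $Y$ consist of $n$ points of common weight $\omega$, with $n\omega\le M$. Let $0<\alpha\le M$, $t\ge1$ and $z=t(M/\alpha)^2$. There is a procedure $\mathrm{Thin}(M,\alpha,t)$ that returns $Y'\subseteq Y$ with common weight $\omega'$, such that:*

- *(a) With probability at least $1-e^{-t}$, the weight in every halfspace changes by $O(\alpha)$.*
- *(b) The total weight never increases. The weight $\omega'$ is the least number $2^j\omega\ge M/z^{\kappa/2}$ with integer $j\ge0$. In particular, $\omega'=\omega$ or $\omega'\le2\alpha$.*
- *(c) For any distinct points, the expected product of their new weights is at most the product of their old weights. Discarded points have weight zero.*
- *(d) The expected time is $O\big(1+n\log(2+\min(n,z/n))\big)$.*

*Proof.* Repeatedly halve the set and double the weight, until the weight reaches $M/z^{\kappa/2}$. No work is needed once the set is empty. This gives (b), since $M/z^{\kappa/2}\le M/\sqrt z\le\alpha$. Any $k$ distinct points all survive one halving with probability at most $2^{-k}$, which gives (c).

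Put $\gamma=\kappa/(2-\kappa)$. Then $\gamma>d$, so we can fix $\beta\in(1/\gamma,1/d)$. Consider a step with current weight $M/\nu$ and current size $n'\le\nu$. Apply Lemma 1 with
$$r=\min(n',\bar r),\qquad \bar r=\max(1,z/\nu)^\gamma.$$
Since $\nu>z^{\kappa/2}$, we have $\bar r\le\nu$, and hence $n'r^{-\beta}\le\nu\bar r^{-\beta}$.

Let $u=|\log(z/\nu)|$ and $\tau=t+u+2$. Except with probability $e^{-\tau}$, the square of the weighted error in this step is
$$O\Big(\frac{M^2}{\nu}\bar r^{-\beta}(\tau+\log\bar r)\Big)
=O\Big(\alpha^2\,\frac z\nu\,\bar r^{-\beta}(1+u)\Big)
=O\big(\alpha^2\,2^{-u\min(1,\gamma\beta-1)}(1+u)\big).$$
The value $\nu$ halves at each step, so each interval $[j,j+1)$ contains $u$ for at most two steps. The errors thus sum to $O(\alpha)$, and the failure probabilities sum to less than $e^{-t}$. This proves (a).

At step $j=0,1,\dots$ we have $n'\le n/2^j$ and $\nu\ge n/2^j$. Hence $\log2r$ is both at most $\log2n$ and $O(j+\log(2+z/n))$. Summing over $j$ gives (d). ∎

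We call a thinning *accurate* if the event in (a) occurs.

**Cutting.** Let $\Delta$ be an open $d$-simplex in a facet, and let $H$ be a weighted point set. Consider the ordered $d$-tuples from $H$ whose dual hyperplanes have exactly one common point in $\Delta$. Let $V(\Delta,H)$ be the sum, over these tuples, of the product of their weights. The next lemma is a weighted form of the step in [Cha93]. We include a proof that covers degenerate inputs.

**Lemma 3.** *Suppose $H$ has total weight at most $M$. For each constant $\rho\ge2$, we can divide $\Delta$, up to measure zero, into $O(1)$ disjoint open simplices, each crossed by weight at most $M/\rho$. The expected time is $O(1+|H|)$. The expected number of simplices is at most*
$$C\big(A^{d-1}+A^dV(\Delta,H)/M^d\big),$$
*where $A\le C\rho\log\rho$ and $C$ depends only on $d$.*

*Proof.* Make $A$ independent draws. Each draw selects a point with probability equal to its weight divided by $M$, and selects nothing with the remaining probability. Cut the closure of $\Delta$ by the selected dual hyperplanes, and take the open $d$-simplices of the barycentric subdivision. By Fact 1, the crossing condition holds with probability at least $1/2$. Check it, and repeat until it holds. This conditioning at most doubles the expected number of simplices.

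The simplices correspond to flags $F_0\subset\dots\subset F_d$ of faces with $\dim F_j=j$. For each $j\ge1$ choose a hyperplane $e_j$ that contains $F_{j-1}$ but not $F_j$. It is either a selected hyperplane or a facet hyperplane of $\Delta$, and we choose the latter kind whenever possible.

Then $e_{j+1}\cap\dots\cap e_d$ is the affine hull of $F_j$. Within that hull, $F_j$ is one of the two faces adjacent to $F_{j-1}$. So each tuple $(e_1,\dots,e_d)$ arises from at most $2^d$ flags.

If $F_0$ is on the boundary of $\Delta$, a facet hyperplane through $F_0$ is eligible for some $j$. The tuple then includes a facet hyperplane, and there are $O(A^{d-1})$ such tuples. Otherwise the tuple consists of $d$ selected hyperplanes meeting in one point of $\Delta$. The expected number of these tuples is at most $A^dV(\Delta,H)/M^d$. ∎

**The Algorithm.** Fix $\kappa$ as in Lemma 2 and $\eta>0$ such that $\sigma=\kappa(1+3\eta/2)<2$. We can make $\sigma$ arbitrarily close to $2d/(d+1)$. Let $\rho$ be a large integer constant and let $t\ge1$ be a confidence parameter. Define
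$$M_i=2\rho^{-i},\qquad N_i=M_i/\varepsilon,\qquad s_i=t^{\kappa/2}N_i^\sigma.$$
The recursion stops at a depth $L$ with $N_L\ge1$, chosen later.

Give red points weight $1/|R|$ and blue points weight $1/|B|$. A node $v$ holds an open simplex $\Delta_v$, a weighted set $H_v$ of *active* points, and a *base weight* for each color. For $q\in\Delta_v$, it estimates $\mu_R(h_q)$ as the red base weight plus the active red weight in $h_q$, and likewise for blue. These estimates lie in $[0,1]$, because total weights never increase. Let $\Phi_v(q)$ be the value of $\phi$ at the two estimates.

First apply $\mathrm{Thin}(2,\varepsilon,t)$ to each color. Create one root for each facet, with the resulting active set and zero base weights. Run Scan on all roots and output the candidate with the largest estimated score.

> **Scan**$(v)$, for a node $v$ at depth $i$
>
> 1. If $i=L$, return a point of $\Delta_v$ chosen by the *leaf rule*.
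> 2. Divide $\Delta_v$ by Lemma 3 with $M=M_i$, and create a child for each simplex.
> 3. For each child $v'$:
>    - Copy the base weights of $v$. Add the weights of the points of $H_v$ that lie in $h_q$ for all $q\in\Delta_{v'}$.
>    - Take the points of $H_v$ that cross $\Delta_{v'}$. Apply $\mathrm{Thin}(M_{i+1},\ \varepsilon N_{i+1}^{-\eta},\ tN_{i+1}^{\eta})$ independently to each color to obtain $H_{v'}$.
>    - Set $q_{v'}=\mathrm{Scan}(v')$.
> 4. Return a candidate $q_{v'}$ maximizing the parent's estimate $\Phi_v(q_{v'})$.

**Complexity Analysis.**

**Lemma 4.** *A node at depth $i$ has at most $s_i$ active points. The expected number of nodes at depth $i$ is $O(\rho^{di})$.*

*Proof.* The active weight is at most $M_i$. The thinning at depth $i$ has $z\le tN_i^{2+3\eta}$, so each active point has weight at least $M_i/s_i$. This proves the first claim.

The children of a node are disjoint. So before thinning, their values of $V$ sum to at most the value at the parent. By Lemma 2(c), thinning does not increase $V$ in expectation. The expected sum of $V(\Delta_v,H_v)$ over any one level is therefore $O(1)$, as it is at the roots.

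If $n_i$ is the expected number of nodes at depth $i$, Lemma 3 now gives
$$n_{i+1}\le CA^{d-1}n_i+O(\rho^{di}).$$
Choose $\rho$ so large that $CA^{d-1}\le\rho^d/2$. Then $n_i=O(\rho^{di})$. ∎

**Sampling Error.** Near the bottom of the tree, a constant fraction of the thinnings may be inaccurate. Step 4 keeps the affected cells from displacing a good answer by a bad one.

**Lemma 5.** *Fix a point $q$. With probability $1-O(e^{-t})$, the initial thinnings and those at all nodes containing $q$ are accurate. Suppose this happens, and $q$ lies in a leaf $v$ whose candidate satisfies $\Phi_v(q_v)\ge\Phi_v(q)-\zeta$. Then the output has score at least $\Phi(h_q)-\zeta-O(\varepsilon)$.*

*Proof.* At most one node at each depth contains $q$, and that node is determined before its own thinning. Since $N_i\ge\rho^{L-i}$, the failure probability is at most
$$2e^{-t}+2\sum_{j\ge0}e^{-t\rho^{j\eta}}=O(e^{-t}).$$

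Let $v'$ be the node at depth $i\ge1$ containing $q$, and now let $v$ denote its parent. Before the thinning at $v'$, their estimates agree on $\Delta_{v'}$. Afterwards $|\Phi_v-\Phi_{v'}|\le E_i$ throughout $\Delta_{v'}$, where $E_i=O(\varepsilon N_i^{-\eta})$. By Step 4,
$$\Phi_v(q)-\Phi_v(q_v)\ \le\ \Phi_v(q)-\Phi_v(q_{v'})\ \le\ \Phi_{v'}(q)-\Phi_{v'}(q_{v'})+2E_i.$$
Sum these inequalities along the path, using $\sum_iE_i=O(\varepsilon)$. Finally, the estimates at all roots are within $O(\varepsilon)$ of the true scores, so choosing among the roots loses only $O(\varepsilon)$ more. ∎

**Runtime.** By Lemma 2(d), the initial thinning takes expected time
$$O\Big(m\log\Big(2+\frac{t}{\varepsilon^2m}\Big)\Big)=O(m+t\varepsilon^{-2}).\tag{1}$$
A node at depth $i$ has $O(1)$ children. Apart from the recursive calls and the leaf rule, it takes $O(s_i\log2s_i)$ expected time.

We have $\rho^i=2/(\varepsilon N_i)$, $t^{\kappa/2}\log2t=O(t)$ and $\sigma<d$. So the total is
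$$\sum_{i\le L}O(\rho^{di}s_i\log2s_i)
=O\Big(t\varepsilon^{-d}\sum_{i\le L}N_i^{\sigma-d}\log2N_i\Big)
=O\big(t\varepsilon^{-d}N_L^{\sigma-d}\log2N_L\big).\tag{2}$$

**Finding the Maximum Range.**

**Theorem 6.** *For every constant $d\ge2$, $\varepsilon$-Max-Halfspace can be solved with probability at least $1-\delta$ in expected time $O(m+\varepsilon^{-d}\log\frac1\delta)$.*

*Proof.* Let $L$ be the largest index with $N_L\ge1$, and let each leaf return its centroid. The active weight at a leaf is less than $\rho\varepsilon$, so we may take $\zeta=O(\varepsilon)$ in Lemma 5.

For the analysis, choose $q$ uniformly from $U^*$, independently of the algorithm. It lies in a leaf with probability 1. With $t=\ln\frac1\delta+O(1)$, Lemma 5 gives error $O(\varepsilon)$ with probability at least $1-\delta$. Rescale $\varepsilon$ by a constant and apply (1) and (2). ∎

The same tree improves the construction time of the range counting structure in [MP21].

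**Corollary 7.** *In $O(m+\varepsilon^{-d}\log\frac1\delta)$ expected time we can build a structure of expected size $O(\varepsilon^{-d})$ that answers halfspace counting queries in $O(\log\frac1\varepsilon)$ time. Each fixed query has error at most $\varepsilon m$ with probability at least $1-\delta$. With expected construction time $O(m+\varepsilon^{-d}\log\frac1{\varepsilon\delta})$, this guarantee holds for all queries simultaneously.*

*Proof.* Store the simplices and base weights. Given $h_q$, replace $q$ by $q+(\xi^2,\dots,\xi^{d+1},\xi)$ for a symbolic infinitesimal $\xi>0$. This preserves $h_q\cap X$ and avoids all cell boundaries. Descend to the leaf containing this direction and use its base weights as the two fractions.

Their error is $O(\varepsilon)$ whenever the thinnings on the path are accurate. The tree always has $\varepsilon^{-O(1)}$ nodes, so $t=O(\log\frac1{\varepsilon\delta})$ permits a union bound over all of them. ∎

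## 4 A Faster Upper Bound for Integer Coordinates

Now suppose the coordinates are integers of magnitude $m^{O(1)}$. Put $\ell=\lceil\log m\rceil$, and assume that $m$ exceeds a suitable constant. We will stop the recursion when a node has at most
$$b=\lfloor\ell/\log^6\ell\rfloor$$
active points. Its arrangement can have $\Theta(b^d)$ cells, but we will find the best one in $O(\ell\log^2\ell)$ time. A table indexed by $o(\ell)$ bits has $m^{o(1)}$ entries, and we use such tables freely.

### 4.1 Finding Many Signs at Once

**Lemma 8.** *Consider a collection of lists of polynomials, each list having a name of $o(\ell)$ bits. Suppose the number of variables and the length of every list are $o(\ell/\log\ell)$. Suppose also that the polynomials have constant degree and integer coefficients of magnitude $m^{O(1)}$. After $O(m)$ preprocessing time, any named list can be evaluated in $O(\ell)$ time at an integer point with coordinates of magnitude $m^{O(1)}$.*

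*Proof.* All values have magnitude $m^{O(1)}$. Take the primes up to a large constant times $\ell$. By Chebyshev's estimates there are $G=\Theta(\ell/\log\ell)$ of them, and their product exceeds twice the magnitude of every value. A residue fits in a field of $O(\log\ell)$ bits, so $G$ residues fit in $O(1)$ words.

We need two operations on this representation.

*Conversion* between an integer and its packed residues takes $O(1)$ time. Split the primes into $O(1)$ blocks, each occupying at most $\ell/2$ bits. For each block, tabulate the conversion in both directions between packed residues and a residue modulo the block's product. Combining the blocks by Chinese remaindering takes $O(1)$ arithmetic operations.

*Transposition* of a $G\times G$ matrix of fields, stored by rows, takes $O(G\log G)=O(\ell)$ time. Pad $G$ to a power of two. For each bit position, exchange that bit of the row index with the same bit of the column index. This takes $O(1)$ masks and shifts per row.

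For each list, each prime, and each point modulo that prime, tabulate the packed values of the list modulo the prime. This table has keys of $o(\ell)$ bits.

Given a point, convert its coordinates to residues and transpose, obtaining one packed point per prime. Make one lookup per prime. Then transpose back and convert each value to an integer. ∎

Lemma 8 evaluates fewer than $\ell$ polynomials per call. The next lemma uses $O(\log^2\ell)$ calls to determine the signs of $\ell^{O(1)}$ polynomials.

**Lemma 9.** *Let $f_1,\dots,f_K$ be $K=\ell^{O(1)}$ polynomials of constant degree in $k\le\ell/\log^5\ell$ variables, with integer coefficients of magnitude $m^{O(1)}$. In $O(m)$ time we can build a list of $m^{o(1)}$ sign vectors and a deterministic data structure with the following property. Given $x\in\mathbb Z^k$ with $\|x\|_\infty\le m^{O(1)}$, it finds a position of $(\operatorname{sign}f_j(x))_{j\le K}$ in the list in $O(\ell\log^2\ell)$ time.*

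*Proof.* We maintain a guess for the approximate values of all the $f_j(x)$. A guess for many values can be checked with one sum of squares. We arrange that only a few guesses need correction at a time.

*Profiles.* Pad $K$ to a power of two, and let $W=m^{O(1)}$ be a power of two bounding $|f_j(x)|$ on all inputs. Set
$$\Lambda=1+\log K,\qquad \theta_i=\tfrac12(32K)^{i-\Lambda}\quad(0\le i\le\Lambda).$$
Define the integer $\pi=O(\log^2\ell)$ by $2^{1-\pi}=\theta_0$. Let $\Gamma$ be the set of integers in $[-W,W]$ of the form $\pm a2^e$, with integers $0\le a<2^\pi$ and $e\ge0$. For $y\in[-W,W]$, let $[y]$ be $y$ rounded toward zero to $\Gamma$.

The *profile* of $x$ is $([f_j(x)])_{j\le K}$. Let $\mathcal P$ be the set of profiles of all real $x$ with $\max_j|f_j(x)|\le W$. A profile is determined by the signs of the $2^{O(\log^2\ell)}$ polynomials $f_j-g$ with $g\in\Gamma$. So $|\mathcal P|=2^{O(k\log^2\ell)}$, and $\mathcal P$ can be listed in $m^{o(1)}$ time. The sign vectors of these profiles form our list.

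We compare numbers by
$$D(y,y')=\begin{cases}0&\text{if }y=y'=0,\\ 1-\min(y/y',\,y'/y)&\text{if }yy'>0,\\ 1&\text{otherwise.}\end{cases}$$
This satisfies the triangle inequality, because $1-D(y,y'')\ge(1-D(y,y'))(1-D(y',y''))$. Numbers at distance less than 1 have the same sign. For an integer $y$ we have $D(y,[y])\le\theta_0$.

*Nested index sets.* Let $\lambda=\lceil8\ln|\mathcal P|\rceil+4=O(\ell/\log^3\ell)$. We precompute sets $\emptyset=S_0\subseteq\dots\subseteq S_\Lambda=\{1,\dots,K\}$ with the following property.

> $(*)$ If two profiles are within distance $\theta_i$ at every index of $S_i$, then they are within distance $\theta_i$ at all but at most $\lambda$ indices of $S_{i+1}$.

Given $S_{i+1}$, form the set $\{j\in S_{i+1}:D(p_j,p'_j)>\theta_i\}$ for each pair $p,p'\in\mathcal P$. Keep the sets of size more than $\lambda$, and let $S_i$ be a greedy hitting set for them.

If no sets are kept, then $S_i=\emptyset$. Otherwise $|S_{i+1}|>4$, and each greedy choice hits at least a $\lambda/|S_{i+1}|$ fraction of the remaining sets. Thus
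$$|S_i|\le1+\frac{2|S_{i+1}|\ln|\mathcal P|}{\lambda}\le\frac{|S_{i+1}|}2.$$
It follows that $S_0$ is empty. This preprocessing takes $m^{o(1)}$ time.

*The invariant.* Let $p$ be the unknown profile of the input $x$. At stage $i$ we hold the name of a profile $\hat p\in\mathcal P$ satisfying
$$D(\hat p_j,p_j)\le\theta_i\quad\text{for all }j\in S_i.$$
Any profile works at stage 0. At stage $\Lambda$, the signs of $\hat p$ are the required answer, since $\theta_\Lambda=1/2$. We now show how to advance from stage $i<\Lambda$.

*Testing a set of indices.* Call $j\in S_{i+1}$ *bad* if $D(\hat p_j,f_j(x))>2\theta_i$. By $(*)$ and the triangle inequality, at most $\lambda$ indices are bad.

Let $w_j=1$ if $\hat p_j=0$. Otherwise let $w_j$ be the power of two with $|\hat p_j|\le w_j<2|\hat p_j|$. A set $J\subseteq S_{i+1}$ *passes* if
$$\sum_{j\in J}(W/w_j)^2\,(f_j(x)-\hat p_j)^2\ \le\ (4K\theta_iW)^2.\tag{3}$$
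The left side is a polynomial in $x$ of constant degree, with integer coefficients of magnitude $m^{O(1)}$. The test has two properties.

- *A set with no bad index passes.* Each of its indices satisfies $|f_j(x)-\hat p_j|\le\frac{2\theta_i}{1-2\theta_i}|\hat p_j|\le4\theta_iw_j$.
- *If $J$ passes, then $D(\hat p_j,p_j)\le9K\theta_i$ for all $j\in J$.* Indeed, $|f_j(x)-\hat p_j|\le4K\theta_iw_j$, and $4K\theta_i\le1/16$. If $\hat p_j=0$, integrality forces $f_j(x)=0$. Otherwise the two numbers have the same sign and are at distance at most $8K\theta_i$. Rounding $f_j(x)$ adds at most $\theta_0$.

*Correcting the guess.* Fix a balanced binary tree on $S_{i+1}$, and identify each node with the set of indices below it. Test the root. In each later round, test the children of the nodes that just failed. The nodes failing in one round are disjoint, and each contains a bad index. So there are $O(\log K)$ rounds, each with at most $2\lambda$ tests.

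Let $E$ be the set of failing leaves. Then $|E|\le\lambda$, and every index of $S_{i+1}\setminus E$ lies in a set that passed. For $j\in E$, evaluate $f_j(x)$ and round it to obtain $p_j$. Replace $\hat p$ by any $p'\in\mathcal P$ such that
$$p'_j=p_j\ \ (j\in E),\qquad D(p'_j,\hat p_j)\le9K\theta_i\ \ (j\in S_{i+1}\setminus E).$$
Such a profile exists, because $p$ is one. On $S_{i+1}$ it is within distance $18K\theta_i\le\theta_{i+1}$ of $p$, which restores the invariant.

*Time.* A round of tests is named by $i$, $\hat p$ and at most $2\lambda$ tree nodes. This takes $O(\lambda\log\ell)=o(\ell)$ bits, so Lemma 8 performs the round in $O(\ell)$ time. The same lemma evaluates the $f_j$ with $j\in E$. Rounding their values by binary search in $\Gamma$ takes $O(\lambda\log^2\ell)=o(\ell)$ time.

The choice of $p'$ depends only on $i$, $\hat p$, $E$ and $(p_j)_{j\in E}$. These occupy $O(\lambda\log^2\ell)=o(\ell)$ bits, so the choice can be tabulated in advance. There are $O(\Lambda\log K)=O(\log^2\ell)$ rounds in all. ∎

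### 4.2 Scanning with Tabulated Leaves

**Keeping Numbers Short.** Repeated subdivision could make the coordinates of the cells too long for the word RAM. We prevent this by shrinking each cell slightly.

**Lemma 10.** *If $L=O(\log m)$, Scan can be modified so that all cell vertices have $O(\ell)$ bits and the leaves always cover at least 99% of the volume of $U^*$. Lemmas 4 and 5 and the bounds (1) and (2) remain valid.*

*Proof.* Let $\xi=2^{-C'\ell}$ for a large constant $C'$. Process each simplex $\Delta$ created in Step 2 before passing it to Step 3.

If its volume is less than $\xi$, discard it. Otherwise its heights are $\Omega(\xi)$, so its barycentric coordinate functions have gradients of norm $O(1/\xi)$. Shrink $\Delta$ about its centroid by the factor $1-\xi$. All barycentric coordinates of the new vertices are at least $\xi/(d+1)$.

Now round the first $d$ coordinates of these vertices to multiples of $\xi^3$, staying in the facet's hyperplane. This changes their barycentric coordinates by $O(\xi^2)$. The resulting simplex therefore lies inside $\Delta$ and has a $1-O(\xi)$ fraction of its volume.

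Each cell is computed from its parent and $O(1)$ input points by $O(1)$ arithmetic operations, and is then rounded to the same grid. So all numbers have $O(\ell)$ bits. The tree has $m^{O(1)}$ nodes, with an exponent independent of $C'$, and the total lost volume is at most $m^{O(1)}\xi$.

The vertices of $U^*$ solve constant-size integer linear systems with entries of magnitude $m^{O(1)}$. Hence $U^*$ has volume at least $m^{-O(1)}$, and a large enough $C'$ gives the coverage claim. The earlier proofs still apply, since the children remain disjoint and neither their number nor their crossing weights increase. ∎

**The Leaf Rule.** By Lemma 2(b), active points of one color have the same weight in all leaves. Call these weights $\omega_R$ and $\omega_B$, and let $I=\lceil\max(1/\omega_R,1/\omega_B)\rceil\le m$. For a leaf $v$, define $\tilde\Phi_v$ like $\Phi_v$, but with the two base weights rounded down to multiples of $\omega_R$ and $\omega_B$.

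**Lemma 11.** *Suppose every leaf has at most $b$ active points. After $O(m)+I^2m^{o(1)}$ preprocessing time, the following takes $O(\ell\log^2\ell)$ time per leaf $v$: find $q_v\in\Delta_v$ with $\tilde\Phi_v(q_v)\ge\tilde\Phi_v(q)$ for every $q\in\Delta_v$ that lies on no dual hyperplane. If $\phi$ is convex or concave, $O(m+I\log m)$ preprocessing time suffices.*

*Proof.* Describe the leaf by $2b+d+1$ integer vectors $\mathbf a_j\in\mathbb Z^{d+1}$. There are $b$ slots per color, holding the vectors $(x,1)$ of the active points and padded with zero vectors. The last $d+1$ vectors are the inward normals of the cone over $\Delta_v$.

The *order type* $T$ is the vector of signs of the determinants of all ordered $(d+1)$-tuples of these vectors. Lemma 9 identifies $T$ in the stated time. The normals span $\mathbb R^{d+1}$, so $T$ also determines which slots are zero.

For an ordered $d$-tuple $J$ of indices, define $q_J$ by $\langle q_J,\mathbf a\rangle=\det(\mathbf a_J,\mathbf a)$. Call $(J_0,\dots,J_d)$ a *witness* if, for every nonzero $\mathbf a_j$, the numbers
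$$\langle q_{J_0},\mathbf a_j\rangle,\ \dots,\ \langle q_{J_d},\mathbf a_j\rangle$$
are not all zero, include no two of opposite signs, and are nonnegative when $\mathbf a_j$ is a normal.

For a witness, $q_{J_0}+\dots+q_{J_d}$ lies in the open cone over $\Delta_v$. The order type determines which tuples are witnesses. It also determines the numbers $(u,u')$ of active red and blue points in the corresponding halfspaces.

Conversely, suppose $q\in\Delta_v$ lies on no dual hyperplane. Its cell in the central arrangement of the nonzero $\mathbf a_j$ is a full-dimensional pointed cone. The closure of this cone has $d+1$ linearly independent extreme rays. Each is generated by some $q_J$, since swapping two indices of $J$ negates $q_J$. These rays give a witness with the same counts as $q$.

For each of the $m^{o(1)}$ listed sign vectors $T$, tabulate the set $Q_T\subseteq\{0,\dots,b\}^2$ of attainable counts, with one witness for each. Put $\psi(i,j)=\phi(i\omega_R,j\omega_B)$. If the rounded base weights are $i\omega_R$ and $j\omega_B$, it remains to maximize $\psi(i+u,j+u')$ over $(u,u')\in Q_T$.

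- For general $\phi$, tabulate the answer for every $(T,i,j)$, ignoring arguments outside $[0,1]^2$.
- For convex $\phi$, try the smallest and largest $u'$ for each $u$.
- For concave $\phi$, precompute a maximizer $j^*(i')$ of each row $\psi(i',\cdot)$ by binary search. For each $u$, try the available values of $u'$ nearest to $j^*(i+u)-j$ from above and from below.

Each case takes $O(b\log b)$ time per leaf. The chosen witness then gives $q_v$, up to scaling, in constant time. ∎

**Runtime.** We treat the exact problem first, since it also handles very small $\varepsilon$.

**Theorem 12.** *Suppose $d\ge3$, or $d=2$ and $\phi$ is convex or concave. For $O(\log m)$-bit integer coordinates, Max-Halfspace has a Las Vegas algorithm with expected time*
$$m^d(\log\log m)^{O(1)}/\log^{d-1}m.$$

*Proof.* Run Scan with Lemmas 10 and 11, omitting all thinning. A node at depth $i$ has at most $mM_i$ active points, and the node count of Lemma 4 still holds. Let $L$ be the least index with $mM_L\le b$.

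The expected number of leaves is $O((m/b)^d)$, and each costs $O(\ell\log^2\ell)$. The internal nodes cost $\sum_{i\le L}O(\rho^{di}mM_i)=O((m/b)^db)$. Preprocessing takes $m^{2+o(1)}$ time for $d\ge3$ and $O(m\log m)$ time for $d=2$. All of these are within the stated bound.

All estimates are exact, and rounding the base weights changes nothing. Some leaf always contains a point of $U^*$. That leaf returns an optimal candidate, and hence so does each of its ancestors. ∎

**Theorem 13.** *Fix $0<c<(d-1)/2$. For $O(\log m)$-bit integer coordinates and $d\ge3$, $\varepsilon$-Max-Halfspace can be solved with probability at least $0.9$ in expected time*
$$O\Big(m+\frac{1}{\varepsilon^d\log^c(1/\varepsilon)}\Big).$$
*For $d=2$ and convex or concave $\phi$, the same holds with $m\log(2+\frac1{\varepsilon^2m})$ in place of the term $m$.*

*Proof.* If $1/\varepsilon>m$, use Theorem 12. Otherwise let $t$ be a large constant. Choose $\sigma$ so close to $2d/(d+1)$ that $d/\sigma-1>c$. Run Scan with Lemmas 10 and 11, taking $L$ to be the least index with $s_L\le b$.

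If $L=0$, there are $O(1)$ leaves, and they cost $O(m)$ in total. Otherwise $N_L=\Theta(b^{1/\sigma})$, so $N_L\ge1$ and the expected number of leaves is $O(\varepsilon^{-d}b^{-d/\sigma})$. Their cost, together with (2), is
$$O\big(\varepsilon^{-d}b^{-d/\sigma}\ell\log^2\ell\big)=O(\varepsilon^{-d}/\ell^{c}).$$
Here $\ell\ge\log\frac1\varepsilon$, as required.

Leaf weights are at least $M_L/s_L\ge\varepsilon/b$, so $I=O(b/\varepsilon)$. The preprocessing of Lemma 11 thus takes $O(m+\varepsilon^{-5/2})$ time for $d\ge3$, and $O(m+\varepsilon^{-3/2})$ time for $d=2$. The initial thinning is bounded by (1). This proves the time bounds.

If a color has never been halved, rounding its base weight changes nothing. Otherwise its point weight is at most $2\varepsilon$, by Lemma 2(b). Hence $|\tilde\Phi_v-\Phi_v|=O(\varepsilon)$ at every leaf.

A uniformly random $q\in U^*$ lies in a leaf with probability at least $0.99$, and Lemma 11 then supplies $\zeta=O(\varepsilon)$ in Lemma 5. For large enough $t$, the output has error $O(\varepsilon)$ with probability at least $0.9$. Rescaling $\varepsilon$ completes the proof. ∎

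In the plane, this bound is $o(\varepsilon^{-2})$ whenever $m=o(\varepsilon^{-2})$.

## 5 A Lower Bound in the Plane

Suppose an algorithm can access $\phi$ only by evaluating it. A simple hiding argument shows that the dependence on $\varepsilon$ in Theorem 6 is then optimal for $d=2$. It also shows that the planar cases of Theorems 12 and 13 cannot extend to all Lipschitz functions.

**Theorem 14.** *Any algorithm that solves planar $\varepsilon$-Max-Halfspace with probability at least $2/3$ for every 1-Lipschitz $\phi$ needs $\Omega(\varepsilon^{-2})$ expected evaluations of $\phi$ in the worst case. This holds for $m=\Theta(1/\varepsilon)$ points with integer coordinates in $[0,m]$.*

*Proof.* Let $k=\lfloor1/(2\varepsilon)\rfloor$, $R=\{0\}\times\{1,\dots,k\}$ and $B=\{1\}\times\{1,\dots,k\}$. Every $z\in\{0,\dots,k\}^2$ is the pair of counts of a halfplane, namely the one below the line through $(0,z_1+\frac12)$ and $(1,z_2+\frac12)$. Define
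$$\phi_z(y)=\max\big(0,\ 1/k-\|y-z/k\|_\infty\big).$$
Halfplanes with counts $z$ score $1/k\ge2\varepsilon$, and all others score 0. A correct output therefore identifies $z$.

Suppose the algorithm makes at most $T$ evaluations in expectation on every $\phi_z$. If we stop it after $3T$ evaluations, it still succeeds with probability at least $1/3$.

Fix its random choices and run it on the zero function. At any one argument, at most four of the functions $\phi_z$ are nonzero. The run is therefore identical for all but $12T$ choices of $z$, and its output is correct for at most one of the choices with an identical run. Averaging over $z$ and the random choices gives $12T+1\ge(k+1)^2/3$. ∎

## 6 Conclusions and Discussion

Approximate maximum halfspace discrepancy takes $O(m+\varepsilon^{-d})$ expected time in every fixed dimension $d\ge2$. After reading the input, this is the cost of the classical exact algorithm on $1/\varepsilon$ points. For integer inputs, both problems admit further savings, by a power of the logarithm that grows linearly with $d$.

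Our gains are polylogarithmic, and [MOP26] give evidence that the exponent $d$ cannot be improved in general. Three questions remain. Can the savings of Section 4 be obtained for real coordinates in every dimension? Can the approximate problem save nearly $\log^{d-1}\frac1\varepsilon$, matching the exact problem? And can the structure of Corollary 7 be made correct for all queries with only $O(m+\varepsilon^{-d})$ construction time?
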